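# Loss and Displacement of Spectral Lines in Bayesian Estimation of a Spectral Density

Claude

*Autonomous unpublished manuscript*

This article determines how the Bernstein polynomial prior, updated by the Whittle likelihood, treats the periodic components of a time series. The data are a short-memory Gaussian series with positive spectral density, plus finitely many sinusoids at fixed frequencies other than 0 and $\pi$. The conditions on the prior cover the usual default choices. If the variance is unknown, then the pseudoposterior locates every line but gives it only the fraction $\{\pi/(2\log k)\}^{1/2}$ of its power, asymptotically. The order $k$ of the polynomial lies between two positive powers of the sample size, so the lines vanish in the limit. If the variance is known, then the lost power reappears as a false line at frequency 0 or $\pi$, whichever has the larger noise spectrum. In both cases the pseudoposterior is inconsistent for the autocovariances. The proofs rest on a local optimality property of posterior draws.

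KEY WORDS: Bernstein polynomial; Dirichlet process; Mixed spectrum; Posterior inconsistency; Spectral line; Whittle likelihood.

## 1. INTRODUCTION

The spectral measure of a stationary time series divides its variance among frequencies. A seasonal effect or an instrumental hum contributes an atom, called a line. Two classical estimators spread out a line but retain its power: a smoothed periodogram is a local average, and a Yule–Walker fit reproduces the sample autocovariances up to its order.

Choudhuri, Ghosal, and Roy (2004) wrote the spectral density as a total mass $\tau$ times a probability density. They gave the second factor the Bernstein polynomial prior of Petrone (1999) and updated by the likelihood of Whittle (1957). They proved $L_1$-consistency for short-memory Gaussian series with $\tau$ known. Kirch, Edwards, Meier, and Meyer (2019) extended this to a corrected likelihood. Tang, Kirch, Lee, and Meyer (2023) removed Gaussianity by the method of Shalizi (2009), restricting the prior to a Lipschitz ball. Rousseau, Chopin, and Liseo (2012) allowed a pole at the origin, using other priors and the exact likelihood. All of these results concern absolutely continuous spectra.

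The method is nevertheless applied to series with strong cycles. Choudhuri et al. (2004) observed in simulations that it finds sharp peaks but makes them too small. Edwards, Meyer, and Christensen (2019) reported oversmoothing of gravitational-wave detector noise and attributed it to the approximation properties of Bernstein polynomials. This suggests a question for which we know no earlier treatment: where does the power of a line go? If oversmoothing were the only effect, then the power would stay near the line, and the spectral measure would be estimated consistently in the weak topology.

We show that, for sinusoids in short-memory Gaussian noise, the power does not stay there. We obtain the shape and asymptotic area of each fitted peak, and the area tends to 0. When $\tau$ is unknown, the remaining power is discarded. When $\tau$ is known, it moves to one end of the frequency range.

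Two classical facts are related. The prediction error of a series does not depend on the singular part of its spectrum (Grenander and Szegő 1958), and Burg entropy problems can have solutions with singular components (Borwein and Lewis 1993). By the first fact, the leading term of the log-likelihood, on which consistency theorems in the tradition of Schwartz (1965) are based, cannot settle our question. The answer depends on lower-order terms. It adds an example with a default prior to the inconsistency phenomena studied by Diaconis and Freedman (1986).

Section 2 gives the model and the prior, and Section 3 explains the mechanism informally. The results are stated in Section 4 and discussed in Section 5. Appendix A reduces the problem to a deterministic one, which Appendix B solves.

## 2. MODEL AND PRIOR

### 2.1 A Time Series With Lines

Frequencies are divided by $\pi$, so that they lie in $[0,1]$. We observe

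$$X_t=Y_t+\sum_{s=1}^S(4\pi A_s)^{1/2}\cos(\pi\lambda_st+\xi_s),\qquad t=1,\ldots,n. \tag{1}$$

The noise $Y$ has mean 0, autocovariance $\gamma$, and spectral density $f_0(\omega)=(2\pi)^{-1}\sum_r\gamma(r)e^{-i\pi r\omega}$. Put

$$F(d\omega)=f_0(\omega)\,d\omega+\sum_sA_s\delta_{\lambda_s}(d\omega),\qquad \tau_0=\int_0^1f_0 .$$

The phases $\xi_s$ are arbitrary. If they are drawn uniformly, independently of each other and of $Y$, then $X$ is stationary with spectral measure $F$ and variance $2\pi(\tau_0+\sum_sA_s)$. Our results apply to that case by conditioning.

Let $\omega_l=2l/n$ and $U_l=(2\pi n)^{-1}|\sum_tX_te^{-i\pi\omega_lt}|^2$ for $1\le l\le\lfloor(n-1)/2\rfloor$. The Whittle likelihood is $e^{-nW(f)/2}$, where

$$W(f)=\frac2n\sum_l\Big\{\log f(\omega_l)+\frac{U_l}{f(\omega_l)}\Big\}. \tag{2}$$

### 2.2 The Bernstein Polynomial Prior

Write $m=k-1$ and $B_j(\omega)=\binom mj\omega^j(1-\omega)^{m-j}$. The prior $\Pi$ is the law of

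$$f=\sum_{j=0}^mw_jB_j,\qquad w_j=k\tau\,G\Big(\frac jk,\frac{j+1}k\Big]. \tag{3}$$

Here $G$ is a Dirichlet process with precision $M$ and base density $g_0$, the order $k$ has mass function $\rho$, and $G,k,\tau$ are independent. Because $\int B_j=1/k$, we have $\int f=\tau$. The pseudoposterior $\hat\Pi_n$ is proportional to $e^{-nW(f)/2}\,\Pi(df)$.

## 3. THE PRICE OF A PEAK

This section is heuristic. The limit of (2) is

$$\int\Big(\log f+\frac{f_0}f\Big)+\sum_s\frac{A_s}{f(\lambda_s)}.$$

Thus a line rewards the height of $f$ at one point, and the area of the peak plays no direct role.

The narrowest peak available at $\lambda\in(0,1)$ is nearly Gaussian, with standard deviation $h=\{\lambda(1-\lambda)/k\}^{1/2}$. At height $H$ it contributes about

$$\frac{4\sqrt2}{3}\,h(\log H)^{3/2}+\frac AH .$$

The minimizer satisfies $hH\approx A/(2\sqrt{\log k})$. The area $\sqrt{2\pi}\,hH$ is therefore about $A\{\pi/(2\log k)\}^{1/2}$.

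If $\int f$ is prescribed, then the remaining mass must be placed somewhere. In the interior this costs at least order $k^{-1/2}$, even on the line itself. The kernels $B_0$ and $B_m$ have width $1/k$. Placing mass $D$ on one of them, above a noise level $a$, costs only about $(2k)^{-1}\log^2\{kD/(ea)\}$. The endpoint with the larger $a$ is the cheaper one.

## 4. POSTERIOR LIMITS

- Conditions on the time series:

  (M1) $Y$ is stationary and Gaussian, $\sum_{r\ge1}r^\alpha|\gamma(r)|<\infty$ for some $\alpha>0$, and $f_0>0$ on $[0,1]$.

  (M2) $S\ge1$, the $A_s$ are positive, and the $\lambda_s$ are distinct points of $(0,1)$. None of these depends on $n$.

- Conditions on the prior, for some constants $c,C,q>0$:

  (P1) $e^{-Ck^q}\le\rho(k)\le Ce^{-ck}$ for all $k\ge1$.

  (P2) $g_0$ is bounded away from 0.

- Two alternative conditions on the variance:

  (V1) $\tau$ has a positive continuous density on $(0,\infty)$ that is at least $\tau^{-q}$ for large $\tau$.

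  (V2) $\tau$ is fixed at a value greater than $\tau_0$.

Condition (P1) allows geometric and Poisson tails, as well as $\rho(k)\propto e^{-ck^2}$. Condition (V1) allows every inverse-gamma prior. The default prior of Choudhuri et al. (2004) is therefore covered. Condition (V2) includes the correct value $\tau=\tau_0+\sum_sA_s$.

Let $\phi_{s,k}$ be the normal density with mean $\lambda_s$ and variance $\lambda_s(1-\lambda_s)/k$, and define

$$f_k^\circ=f_0+\Big(\frac{\pi}{2\log k}\Big)^{1/2}\sum_{s=1}^SA_s\phi_{s,k}.$$

**Theorem 1.** Assume (M1), (M2), (P1), (P2), and (V1). There is $\eta>0$ such that, for every $\varepsilon>0$,

$$\hat\Pi_n\Big\{n^\eta\le k\le n^{1-\eta},\ \ \int_0^1|f-f_k^\circ|\le\frac{\varepsilon}{\sqrt{\log k}}\Big\}\to1 \tag{4}$$

in probability. In particular, the pseudoposterior of $\tau$ concentrates at $\tau_0$.

Let $\beta_{0,k}(\omega)=k(1-\omega)^{k-1}$ and $\beta_{1,k}(\omega)=k\omega^{k-1}$. Let $\mathcal Z$ be the set of maximizers of $f_0$ over $\{0,1\}$.

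**Theorem 2.** Assume (M1), (M2), (P1), (P2), and (V2). Then (4) holds with the integral restricted to any fixed compact subinterval of $(0,1)$. Moreover, for every $\varepsilon>0$,

$$\hat\Pi_n\Big\{\min_{\zeta\in\mathcal Z}\big\|f-f_0-(\tau-\tau_0)\beta_{\zeta,k}\big\|_1\le\varepsilon\Big\}\to1 \tag{5}$$

in probability.

A draw $f$ implies the autocovariances $\gamma_f(r)=2\pi\int_0^1f(\omega)\cos(\pi r\omega)\,d\omega$. With uniform phases, the true ones are $\gamma(r)+2\pi\sum_sA_s\cos(\pi\lambda_sr)$. Because $\beta_{\zeta,k}$ tends weakly to $\delta_\zeta$, the theorems give the following result.

**Corollary 1.** Fix $r$. Under the conditions of Theorem 1, the pseudoposterior of $\gamma_f(r)$ concentrates at $\gamma(r)$. Under those of Theorem 2, with the correct $\tau$, it concentrates at

$$\gamma(r)+2\pi\sum_sA_s\quad\text{if }f_0(0)>f_0(1),\qquad \gamma(r)+(-1)^r\,2\pi\sum_sA_s\quad\text{if }f_0(0)<f_0(1).$$

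For example, suppose that a seasonal cycle is added to Gaussian AR(1) noise and the variance is known. In the limit, the cycle is reported as a random constant level if the autoregressive coefficient is positive. It is reported as an alternation of period 2 if the coefficient is negative.

*Remark 1.* The proof of Theorem 2 is uniform over $\tau$ in compact subsets of $(\tau_0,\infty)$. It therefore also applies when $2\pi\tau$ is set equal to the sample variance.

*Remark 2.* If $f_0(0)=f_0(1)$, then (5) still says that each typical draw puts the surplus at a single endpoint.

The proofs use the neutrality of the Dirichlet distribution to show that a typical draw cannot be improved appreciably by changing a small set of coefficients. We then replace the draw by a competitor within a window, a cut-and-paste device borrowed from the calculus of variations. Working locally lets us resolve differences of order $1/k$ in $W$, although $f_0$ may be only Hölder continuous. Gaussianity is used only in Lemma A.1.

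## 5. CONCLUSIONS

Under the conditions of Section 4, the pseudoposterior locates every line but asymptotically gives it no power. To first order, the retained fraction depends only on $k$. Multiplying the area of a fitted peak by $\{(2\log k)/\pi\}^{1/2}$ therefore recovers the power. One can also model the lines separately, as Carter and Kohn (1997) did.

Our results concern the exact pseudoposterior, with no cap on $k$ and no truncation of the Dirichlet process. The loss of power is logarithmically slow, and the displacement requires $k^{-1}\log^2k$ to be small relative to $k^{-1/2}$. We make no claim about the size of either effect in short series.

## APPENDIX A: LOCAL OPTIMALITY OF POSTERIOR DRAWS

Take $\alpha\le1\le q$ without loss of generality, and let $n$ be large. The constants $c,C>0$ depend only on the model and the prior, and may change from line to line. Put

$$L=\log n,\quad \Lambda=L^8,\quad \mu_n=\frac2n\sum_l\delta_{\omega_l},\quad F_n=\frac2n\sum_lU_l\delta_{\omega_l},\quad W_0=\int_0^1(1+\log f_0).$$

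Let $W_I$ be the part of (2) with $\omega_l\in I$. A *polynomial of order $k$* means a nonzero $f=\sum_jw_jB_j$ with all $w_j\ge0$. Let $E_\omega$ denote expectation for a random index $Z$ with probabilities $w_jB_j(\omega)/f(\omega)$. Differentiation gives

$$(\log f)'=\frac{E_\omega Z-m\omega}{\omega(1-\omega)},\qquad(\log f)''\ge-E_\omega\Big\{\frac Z{\omega^2}+\frac{m-Z}{(1-\omega)^2}\Big\}, \tag{A.1}$$

where the term omitted from the inequality is a variance.

**Lemma A.1.** Let $d(x)=\sum_s(1+n|x-\lambda_s|)^{-1}$. With probability tending to 1, we have $F_n[0,1]\le C$ and $n^{-2}\le U_l\le Cn$ for all $l$, and every interval $I$ with endpoints $x,y$ satisfies

$$|F_n(I)-F(I)|\le Cn^{-\alpha}|I|+L^2\big[\{F(I)/n\}^{1/2}+d(x)+d(y)\big]. \tag{A.2}$$

*Proof.* Write $U_l=|y_l+z_l|^2$, where $y_l$ comes from $Y$ and $z_l$ from the sinusoids. The real and imaginary parts of the $y_l$ form a Gaussian vector whose covariance eigenvalues lie in $[c,C]$. Hence $P(U_l<n^{-2})\le Cn^{-2}$. Also, $E|y_l|^2=f_0(\omega_l)+O(n^{-\alpha})$.

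Consider a run of $N$ consecutive indices. By Bernstein's inequality for Gaussian quadratic forms and the normal tail bound, outside an event of probability $n^{-3}$,

$$\Big|\sum(|y_l|^2-E|y_l|^2)\Big|\le C(\sqrt{NL}+L),\qquad\Big|\sum\operatorname{Re}(y_l\bar z_l)\Big|\le C\Big(L\sum|z_l|^2\Big)^{1/2}.$$

There are fewer than $n^2$ runs.

Summing geometric series gives $z_l=\sum_sz_{l,s}+O(n^{-1/2})$, where $z_{l,s}$ comes from $e^{i\pi\lambda_st}$ and $|z_{l,s}|\le C\sqrt n/(1+n|\omega_l-\lambda_s|)$. Parseval's identity gives $(2/n)\sum_l|z_{l,s}|^2=A_s+O(1/n)$. Cross-products contribute $O(L/n)$, so

$$\frac2n\sum_{\omega_l\in I}|z_l|^2=\sum_{\lambda_s\in I}A_s+O\big(L\{d(x)+d(y)\}\big).$$

Because $d\ge1/(2n)$, these estimates imply (A.2). Taking $I=[0,1]$ gives the upper bounds. ∎

From now on the data lie in this event, and all estimates are uniform over it.

**Lemma A.2.** There is $\eta_0>0$ such that $W_I(f)\ge\int_I(1+\log f_0)-n^{-\eta_0}$ for every interval $I$ and every polynomial of order $k\le n^{1.1}$.

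*Proof.* Cut $I$ into blocks of length $\ell=n^{-2/3}$. Discard any incomplete block and all blocks within $n^{-1/20}$ of 0, 1, or a line. Each ordinate contributes at least $(2/n)(1+\log U_l)\ge-4L/n$, so this costs $O(Ln^{-1/20})$.

Let $K$ be a remaining block, and let $a$ be the value of $f_0$ at its center. By (A.2) and the Hölder continuity of $f_0$, we have $|F_n(K')-a\mu_n(K')|\le\Delta=\ell n^{-c}$ for all subintervals $K'$ of $K$. By (A.1), $(\log f)''\ge-n^{1.2}$ on $K$. Thus some convex $v$ satisfies $0\le v-\log f\le n^{-2/15}$ there, and $W_K(f)\ge W_K(e^v)-\ell n^{-c}$. With level sets taken in $K$,

$$W_K(e^v)-W_K(a)=\int_{\log a}^\infty(\mu_n-e^{-t}F_n)\{v>t\}\,dt+\int_{-\infty}^{\log a}(e^{-t}F_n-\mu_n)\{v<t\}\,dt.$$

The first level set consists of at most two intervals, so the first integrand is at least $-2\Delta e^{-t}$. The second integrand is at least $-\Delta/a$, and it is nonnegative for $t<-2L$. Hence $W_K(f)\ge\int_K(1+\log f_0)-CL\ell n^{-c}$. Summing over the blocks completes the proof. ∎

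Suppose that $2\eta\le\min(\eta_0,1)$, that $g$ has order $k\le n$, and that $W(g)\le W_0+n^{-2\eta}$. Then

$$\min_lg(\omega_l)\ge n^{-4},\qquad\int g^{-1}dF_n=1+O(n^{-\eta}),\qquad\int g\ge c. \tag{A.3}$$

If the first assertion failed, then one ordinate would contribute more than $n$ to $W(g)$, while the rest contribute at least $-2L$. For the second, let $y=\int g^{-1}dF_n/\mu_n[0,1]$. Lemma A.2 gives

$$\mu_n[0,1](y-1-\log y)=W(g)-\min_{t>0}W(tg)\le2n^{-2\eta}.$$

It follows also that $\int\log g\,d\mu_n\ge-C$. Jensen's inequality and $\int B_j\,d\mu_n\le3/k$ then give the third assertion.

For $J\subset\{0,\ldots,m\}$, call $g$ a *$J$-variant* of $f$ if it has the same order and its coefficients outside $J$ are a common multiple of those of $f$. We also require $\int g\le e^{2\Lambda}$ under (V1), and $\int g=\tau$ under (V2).

**Theorem A.1.** Under the conditions of Theorem 1 or 2, there is $\eta>0$ such that the following statements hold with pseudoposterior probability tending to 1:

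(a) $n^\eta\le k\le n^{1-\eta}$ and $W(f)\le W_0+n^{-2\eta}$.

(b) For every $J$ and every $J$-variant $g$ of $f$, $W(f)\le W(g)+\Lambda^2(|J|+1)/n$.

*Proof.* We start with a prior mass bound of the type in Ghosal, Ghosh, and van der Vaart (2000, lemma 6.1). Condition on $k\le n$ and on the ratios of the coefficients outside $J$. The cell probabilities in $J$, together with the total outside $J$, form a Dirichlet vector of length $p\le|J|+1$. Its parameters lie in $[c/k,M]$.

Represent this vector by normalized independent gamma variables. Let $(x_i)$ be the vector belonging to a variant $g$ with $\min_lg(\omega_l)\ge n^{-4}$ and $\int g\ge c$. Put $\epsilon=n^{-10}/(1+\int g)$. Each gamma variable falls in $[x_i+\epsilon,x_i+2\epsilon]$ with probability at least $c\epsilon^{M+1}/k$. Under (V1), require also that $\tau/\int g\in[1,1+\epsilon]$. On these events,

$$\frac g{1+2p\epsilon}\le f\le(1+\epsilon)\Big(g+2p\epsilon k\int g\Big).$$

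Consequently, the conditional prior probability of $W(f)\le W(g)+1/n$ is at least

$$\exp\Big[-C(|J|+1)\Big\{L+\log\Big(1+\int g\Big)\Big\}\Big]. \tag{A.4}$$

For (a), take $k=\lfloor n^{1/(2q)}\rfloor$ and

$$g=\sum_jf_0(j/m)B_j+k^{3/4}\sum_sB_{\lfloor m\lambda_s\rfloor}+wB_0.$$

Here $w=0$ under (V1), and $w>0$ makes $\int g=\tau$ under (V2). Everywhere, $(1-Ck^{-\alpha/2})f_0\le g\le Ck$. Within $k^{-1/2}$ of a line, $g\ge ck^{1/4}$. Farther than $Lk^{-1/2}$ from the lines and from 0, $g\le(1+Ck^{-\alpha/2})f_0$. Applying (A.2) to blocks of length $k^{-1/2}$ gives $W(g)\le W_0+n^{-c}$. By (P1) and (A.4), with $J$ the full index set,

$$\int e^{-nW/2}\,d\Pi\ge\exp\{-n(W_0+n^{-3\eta})/2\}$$

for some $0<\eta<\min(\eta_0,1)/3$.

This makes the event $W(f)>W_0+n^{-2\eta}$ negligible. Orders $k>n^{1.1}$ are negligible by (P1) and $W\ge-2L$. Orders in $(n^{1-\eta},n^{1.1}]$ are negligible by (P1) and Lemma A.2.

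If $k<n^\eta$, then by (A.1) $f$ is within a constant factor of $f(\lambda_1)$ on $I=[\lambda_1-n^{-\eta},\lambda_1+n^{-\eta}]$. Hence

$$W_I(f)\ge\mu_n(I)\{\log f(\lambda_1)-C\}+c/f(\lambda_1)\ge\mu_n(I)(\eta L-C).$$

Lemma A.2, applied on both sides of $I$, now gives $W(f)>W_0+n^{-2\eta}$. This proves (a).

For (b), fix $J$ and condition as before. The infimum $W^*$ of $W$ over the $J$-variants is then fixed. If some $f$ satisfies (a) and violates (b) for this $J$, then a variant with $W(g)\le W^*+1/n$ satisfies (A.3). By (A.4), the conditional posterior probability of a violation is at most

$$\exp\{-(|J|+1)(\Lambda^2/2-C\Lambda)\}\le n^{-3(|J|+1)}.$$

For each $k\le n$, the sum over $J$ is at most $n^{-3}(1+n^{-3})^n$, which tends to 0. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

Fix a draw $f$ with the properties in Theorem A.1. The rest of the argument is deterministic, and all $o(\cdot)$ terms are uniform in $f$. Note that $\log k\asymp L$.

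### B.1 Preliminaries

Let $g$ differ from $f$ in at most $D$ coefficients, with $\int g\le e^{2\Lambda}$, and put $\delta=\int g-\int f$. Then

$$W(f)\le W(g)+\frac{\Lambda^2(D+2)}n+\begin{cases}0&\text{under (V1), or if }\delta=0,\\ CL^2/k&\text{under (V2), if }\delta<0,\\ C(\delta n^{-\eta}+\delta^2)&\text{under (V2), if }\delta>0.\end{cases} \tag{B.1}$$

To see this, we may assume that $W(g)\le W(f)$, so that (A.3) applies to $g$. In the second case, add $|\delta|kB_0$ to $g$. This raises $W$ by at most $\int\log(1+k\tau n^4e^{-m\omega})\,d\mu_n\le CL^2/k$. In the third case, multiply $g$ by $\tau/(\tau+\delta)$ and use the middle assertion of (A.3). Theorem A.1(b) then gives (B.1).

Define

$$\sigma(\omega)=\max\{1,\sqrt{m\omega(1-\omega)}\},\qquad h(\omega)=\frac{\sigma(\omega)}m,\qquad\Omega(\omega)=1+\max_{|x-\omega|\le2h(\omega)}\log\frac{f(x)}{f(\omega)}.$$

We use the standard estimate $\max_jB_j(\omega)\asymp1/\sigma(\omega)$ and the inequality

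$$h(x)\le h(\omega)+\sqrt{|x-\omega|/m}. \tag{B.2}$$

With $x=\omega e^t/(1-\omega+\omega e^t)$, we have $E_\omega e^{tZ}=(1-\omega+\omega e^t)^mf(x)/f(\omega)$. For $t=\pm1/\sigma(\omega)$, we have $|x-\omega|\le2h(\omega)$ and $e^{-tm\omega}(1-\omega+\omega e^t)^m\le e$. Therefore

$$E_\omega e^{|Z-m\omega|/\sigma(\omega)}\le e^{2\Omega(\omega)},\qquad|(\log f)'(\omega)|\le\frac{2\Omega(\omega)\sigma(\omega)}{\omega(1-\omega)}. \tag{B.3}$$

These bounds hold for any polynomial. For the constant 1 they yield

$$\sum_{|j-m\omega|\ge u\sigma(\omega)}B_j(\omega)\le e^{2-u}. \tag{B.4}$$

Finally, let $\psi(y)=\log y+1/y-1$. Then

$$\psi(y)\ge\log_+(y/e),\qquad|\psi(1+y)-\log_+(y/e)|\le C\min(y,1/y). \tag{B.5}$$

For $y>0$, $0\le t\le1$, and $1/2\le z\le3/2$,

$$\psi((1-t)y+tz)\le\psi(y)+Ct(z-1)^2. \tag{B.6}$$

For $t\ge1/2$, this holds because the left side is at most $\max\{\psi(y),\psi(z)\}$. For $t\le1/2$, put $y_t=(1-t)y+tz$. The derivative in $t$ of the left side is $(y_t-1)(z-y_t)/\{(1-t)y_t^2\}$, which is at most $2(z-1)^2$.

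### B.2 Upper and Lower Bounds on a Draw

Let $x_0=1/(\Lambda^2m)$ and $\mathcal I=[x_0,1-x_0]$.

**Lemma B.1.** We have $\max_jw_j\le e^\Lambda$. On $\mathcal I$, we have $f\ge\Lambda^{-4}$ and $|(\log f)'|\le C\Lambda^3/h$.

*Proof.* The first assertion is immediate under (V2), so assume (V1). For $1\le i\le2L$, let

$$J_i=\{j:\log w_j>iL^6\},\qquad I_j=\{w_jB_j\ge n^{-12}\},\qquad V_i=\bigcup_{j\in J_i}I_j.$$

For $j\in J_1$, the set $I_j$ is an interval containing $j/m$. Its length is at least $ch(j/m)$, because $\int B_j=1/k$ and $\max B_j\le C/\sigma(j/m)$.

Two facts about finite unions of intervals are needed. First, if each interval is shrunk to a subinterval of relative length at least $t$, then the union keeps at least the fraction $t/2$ of its length. (Pass to a subcover with overlap at most 2.) Second, if all lengths are much larger than $1/n$, then $\mu_n$ and Lebesgue measure agree on the union within a factor of 2.

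Suppose that $J_i$ is nonempty. Form $g$ by deleting the coefficients in $J_i$ and adding $n^2$ to every coefficient whose index is within 1 of $mV_i$. At most $Cm|V_i|$ coefficients change. We estimate $W(g)-W(f)$ in three parts.

- On $V_i$ we have $g\ge n$, and off $V_i$ we have $g\ge f-n^{-11}$. Hence $\int(1/g-1/f)\,dF_n\le C|V_i|$.
- At every $\omega_l$, $\log(g/f)\le7L$. By (B.4), this improves to $n^{-1}$ unless $\omega_l$ is within $20Lh(\omega_l)$ of $V_i$. By (B.2), such points lie within $CL^2|I_j|$ of $I_j$ for some $j\in J_i$. Their $\mu_n$-measure is thus at most $CL^2|V_i|$.
- For $j\in J_{i+1}$, concavity of $\log B_j$ shows that $\{\log(w_jB_j)\ge(i+\tfrac12)L^6\}$ has length at least $c|I_j|/L$. On this set $\log(g/f)\le-L^6/3$.

Now (B.1) gives $cL^5|V_{i+1}|\le CL^3|V_i|$, so $|V_{i+1}|\le|V_i|/e$. A nonempty $V_i$ has length at least $c/m$. Hence $J_{\lfloor2L\rfloor}$ is empty, which proves the first assertion.

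By (B.3), the derivative bound holds on $\mathcal I$ wherever $f\ge e^{-\Lambda}$. Because $f(\omega_l)\ge n^{-4}$ and $\Lambda^3m/n\to0$, this covers all of $\mathcal I$.

Given $\omega\in\mathcal I$, let $j$ maximize $B_j(\omega)$, and put $g=f+\sigma(\omega)B_j$ and $h=h(\omega)$. By (B.2) and (B.4), $\int\log(g/f)\,d\mu_n\le CL^3h$. On an interval in $\mathcal I$ of length $h\Lambda^{-3}$ containing $\omega$, we have $f\le Cf(\omega)$ and $g\ge c$. This interval has $F_n$-measure at least $ch\Lambda^{-3}$, by (A.2) applied to the third of it farthest from the lines. Thus (B.1) gives

$$ch\Lambda^{-3}\{c/f(\omega)-C\}\le CL^3h,$$

and so $f(\omega)\ge\Lambda^{-4}$. ∎

### B.3 Replacement in a Window

Consider a center $\zeta$ and a radius $N$ of one of two types:

(I) $N=R\sigma(\zeta)$, where $R\in\{\Lambda^4,\Lambda^7\}$ and $\sigma(\zeta)\ge R\Lambda^2$.

(II) $\zeta\in\{0,1\}$ and $N=\Lambda^{13}$.

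The *core* is $K=\{\omega\in[0,1]:m|\omega-\zeta|\le N\}$. The *window* $I$ is defined in the same way with radius $5\Lambda N$. For both types, $N\ge\Lambda^3\sigma$ on $I$.

Put $a=f_0(\zeta)$ and $\theta(t)=\exp\{-(|t-m\zeta|/N-2)_+\}$. Define $\tilde f$ by replacing $w_j$ with

$$\{1-\theta(j)\}w_j+\theta(j)a\qquad\text{for }|j-m\zeta|\le5\Lambda N.$$

For such a change, the term $\Lambda^2(D+2)/n$ in (B.1) is at most $h(\zeta)n^{-c}$.

**Lemma B.2.** Suppose that no line other than $\zeta$ is within $h(\zeta)$ of $I$. For type (II), suppose also that $\Omega\le2$ on $I\setminus K$. Let $b=wB_j$, where $0\le w\le e^\Lambda$ and $|j-m\zeta|<1$, and let $A=F\{\zeta\}$. Then

$$W(f)-W(\tilde f+b)\ge\int_{K\cap\mathcal I}\Big\{\psi\Big(\frac fa\Big)-\psi\Big(1+\frac ba\Big)\Big\}+\frac A{f(\zeta)}-\frac A{a+b(\zeta)}-\Xi,$$

where $\Xi=Ch(\zeta)\Lambda^2/R$ for type (I) and $\Xi=C/m$ for type (II). If both endpoints are treated at once, then the right sides add.

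*Proof.* Write $g=\tilde f+b$ and $h=h(\zeta)$. Put $\tilde\theta(\omega)=E_\omega\theta(Z)$ and $\bar\theta(\omega)=\sum_j\theta(j)B_j(\omega)$. Up to errors $O(e^{-\Lambda})$,

$$g=a+b\ \text{ on }K,\qquad g=(1-\tilde\theta)f+\bar\theta a\ \text{ on }I\setminus K,\qquad g=f\ \text{ off }I.$$

This follows from Lemma B.1, (B.4), and the stochastic monotonicity of the binomial law in $\omega$. By (A.3), the errors off $I$ have a negligible effect on $W$. This also proves the assertion about two endpoints.

The function $\log\theta$ is $(1/N)$-Lipschitz. By (B.3) and Jensen's inequality, both $\tilde\theta$ and $\bar\theta$ are within a factor $e^{2\Omega\sigma/N}$ of $\theta(m\omega)$. Apply (B.6) with $t=\tilde\theta$ and $z=\bar\theta/\tilde\theta$ to obtain

$$\int_{I\setminus K}\{\psi(g/a)-\psi(f/a)\}\le C\int_{I\setminus K}\theta(m\omega)\Big(\frac{\Omega\sigma}N\Big)^2d\omega+\frac1n.$$

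For type (I), $\Omega\le2\Lambda$ and $\sigma/N\le2/R$. For type (II), $\Omega\le2$ and $\sigma^2\le m|\omega-\zeta|$. In each case the right side is at most $\Xi$.

It remains to replace sums by integrals. On $I\cap\mathcal I$, both $f$ and $g$ lie between $c\Lambda^{-4}$ and $2e^\Lambda$. By (B.3), their logarithms and reciprocals are bounded by $\Lambda^C$, with derivatives bounded by $\Lambda^C/h$. Also, $|I|\le\Lambda^Ch$.

Integrate by parts and use (A.2). If $I$ is near a line, then $h\asymp k^{-1/2}$, $\int d\le CL/n$, and $d\le C/(nh)$ at the ends of $I$. If $I$ is a fixed distance from all lines, then $d\le C/n$ and $F(I)\le\Lambda^Ch$. In either case, replacing $\mu_n$ by $d\omega$ and $F_n$ by $a\,d\omega+A\delta_\zeta$ causes an error of at most

$$h\Lambda^C\{n^{-\alpha}+(k/n)^{1/2}+h^\alpha\}\le hn^{-c}.$$

The set $I\setminus\mathcal I$ is nonempty only for type (II). It contributes at least $-CLx_0$ to $W(f)$ and at most $C\Lambda x_0$ to $W(g)$, and both are $o(1/m)$. The identity $\log f+a/f=\psi(f/a)+1+\log a$ completes the proof. ∎

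### B.4 The Background

Let $\mathcal G$ be the set of $\zeta$ with $\sigma(\zeta)\ge\Lambda^6$ and $|\zeta-\lambda_s|\ge\Lambda^6h(\lambda_s)$ for all $s$. Its complement consists of $S$ *line zones* and two *end zones*.

For $\zeta\in\mathcal G$, use type (I) with $R=\Lambda^4$ and $b=0$. Here $\delta\le C\Lambda^5h(\zeta)$ and $h(\zeta)\ge\Lambda^6/m$. Thus (B.1) and Lemma B.2 give

$$\int_K\psi(f/a)\le Ch(\zeta)\Lambda^{-2}.$$

By (B.3), $|(\log f)'|\le C\Lambda/h(\zeta)$ on $K$. If $|\log\{f(\zeta)/a\}|\ge\epsilon$ with $\epsilon\le1$, then the integral is at least $c\epsilon^3h(\zeta)/\Lambda$. Therefore

$$\sup_{\mathcal G}|\log(f/f_0)|\le C\Lambda^{-1/3}\le L^{-2}. \tag{B.7}$$

In particular, the condition on $\Omega$ for type (II) holds.

### B.5 The Lines

Fix a line $(\lambda,A)$, and use type (I) with $\zeta=\lambda$ and $R=\Lambda^7$. Write $h=h(\lambda)$ and $\omega=\lambda+hx$. Define

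$$\Psi(T)=\int(T-x^2/2)_+\,dx=\frac{4\sqrt2}3T_+^{3/2},\qquad\Phi(T)=\Psi(T)+\frac{A}{ah}e^{-T-1}.$$

Let $T_*$ minimize the convex function $\Phi$, and put $H_*=ae^{T_*+1}$. Then $A/(hH_*)=2\sqrt{2T_*}$ and $T_*\sim\frac12\log k$, so

$$\sqrt{2\pi}\,hH_*\sim A\Big(\frac\pi{2\log k}\Big)^{1/2}. \tag{B.8}$$

Take $b=H_*B_j/B_j(\lambda)$ with $j=\lfloor m\lambda\rfloor$. On the core, Taylor expansion gives $b=H_*\exp\{-x^2/2+O(n^{-c})\}$. By (B.5), the integral of $\psi(1+b/a)$ over the core, with respect to $x$, is $\Psi(T_*)+o(1)$.

Suppose for now that

$$W(f)\le W(\tilde f+b)+o(h). \tag{B.9}$$

By (B.1), this holds under (V1), and also under (V2) if $\delta\le0$. Write $f(\lambda)=ae^{T+1}$. Lemma B.2 gives

$$\int_{|x|\le\Lambda^7}\psi(f/a)\,dx+\frac A{ah}e^{-T-1}\le\Phi(T_*)+o(1). \tag{B.10}$$

On the core, (B.3) gives $E_\omega Z=m\lambda+O(\Lambda^7\sqrt m)$. By (A.1), $h^2(\log f)''\ge-\kappa$ there, with $\kappa=1+n^{-c}$. Hence

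$$\log\frac f{ea}=Q+v,\qquad Q(x)=T+px-\frac{\kappa x^2}2,$$

where $v$ is convex, $v(0)=v'(0)=0$, and $|T|+|p|\le C\Lambda$. The set $\{Q>0\}$ lies in the core, and $\int Q_+=\Psi(T+p^2/(2\kappa))+o(1)$. By (B.5) and (B.10),

$$\{\Phi(T)-\Phi(T_*)\}+\Big\{\Psi\Big(T+\frac{p^2}{2\kappa}\Big)-\Psi(T)\Big\}+\int_{|x|\le\Lambda^7}\{(Q+v)_+-Q_+\}\,dx\le o(1).$$

All three terms are nonnegative. The first is at least $2\sqrt{2T_*}\,(e^{-u}-1+u)$ with $u=T-T_*$, so $T-T_*\to0$. The second then gives $p\to0$. The third gives $v\to0$ uniformly on bounded sets, because $v$ is monotone on each half-line. Thus $f(\lambda+hx)/H_*\to e^{-x^2/2}$ for every $x$.

For $|x|\le\Lambda^6$, the lower bound on the second derivative and the smallness of the third term give

$$(Q+v)(x)\le\frac12\int_{x-1}^{x+1}(Q+v)+\frac\kappa6\le\max_{[x-1,x+1]}Q_++1.$$

Hence $f\le C(1+H_*e^{-x^2/4})$ there. Because $\Lambda^6=o(H_*)$, dominated convergence and (B.8) yield

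$$\int_{\text{line zone}}|f-f_k^\circ|=o(L^{-1/2}). \tag{B.11}$$

The remaining case is (V2) with $\delta>0$. Then $\sum_j\theta(j)w_j/k\le\sum_j\theta(j)a/k+\int b=o(1)$, with sums over the modified indices. By (B.4), $f$ has mass $o(1)$ in the line zone. Thus in every case the line zones carry mass $o(1)$. We establish (B.9) for the remaining case at the end of the next subsection.

### B.6 The Endpoints

Use type (II). For $\zeta\in\{0,1\}$, let $\mathcal E_\zeta=m\int_{K\cap\mathcal I}\psi(f/f_0(\zeta))$. We give the estimates at 0, with $a=f_0(0)$; those at 1 are symmetric. By (B.4), only the indices $j\le N/2$ matter in the end zone. For these, put

$$t_0=\log_+\frac{w_0}{ea},\qquad t_j=\log_+\frac{w_j}{e^2a\sqrt j}\quad(j\ge1).$$

For $0\le y\le2\Lambda$,

$$B_j\Big(\frac{j+y}m\Big)\ge(1-n^{-c})\,e^{-j-y}\frac{(j+y)^j}{j!}.$$

Using $f\ge w_jB_j$, (B.5), and $j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$, we obtain

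$$\mathcal E_0\ge\frac{t_j^2}2+\int_0^{t_j}j\log(1+y/j)\,dy-o(1), \tag{B.12}$$

where the integral is absent for $j=0$.

*Proof of Theorem 1.* Take $b=0$. Lemma B.2 and (B.1) give $\mathcal E_0\le C$. By (B.12), $w_j\le C\sqrt{j+1}$ for $j\le N/2$. Each end zone therefore has mass at most $\Lambda^C/k$. Combining this with (B.7) and (B.11) proves (4). ∎

*Proof of Theorem 2.* By Sections B.4 and B.5, the end zones together carry mass $\tau-\tau_0+o(1)$. Make the replacement at both ends. Restore the total mass by adding $w^*=k\{\tau-\tau_0+o(1)\}$ to the extreme coefficient at one endpoint in $\mathcal Z$.

Let $a^*=\max\{f_0(0),f_0(1)\}$ and $t=\log\{w^*/(ea^*)\}=\log k+O(1)$. Lemma B.2, (B.1), and (B.5) give

$$\mathcal E_0+\mathcal E_1\le\int_0^\infty\psi\Big(1+\frac{w^*}{a^*}e^{-y}\Big)dy+C\le\frac{t^2}2+C. \tag{B.13}$$

We claim that $w_j\le kj^{-2}L^{-1/8}$ for $1\le j\le N/2$. Otherwise,

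$$t_j\ge u=t-\tfrac52\log j-\tfrac18\log L-C,$$

and $u/t\to1$ because $\log j\le C\log L$. For $u/2\le y\le u$,

$$(1+y/j)^j\ge\max\{1+y,\ 2^{\min(j,y)}\}\ge y^{1/2}2^{\min(j,y)/2}\ge cL^{1/2}j^6.$$

Then (B.12) gives

$$\mathcal E_0\ge\frac{u^2}2+\frac u2\Big(6\log j+\frac12\log L-C\Big)\ge\frac{t^2}2+ct\log L,$$

which contradicts (B.13). This proves the claim.

It follows that $\sum_{1\le j\le N/2}w_j=o(k)$, and similarly at the other end. Hence

$$w_0+w_m=k\{\tau-\tau_0+o(1)\}.$$

Let $\zeta$ be the end with the larger of these two coefficients. Let $t'$ and $t''$ be the values of $t_0$ at that end and at the other end. Then $t'=t+O(1)$, while (B.12) and (B.13) give

$$t'^2+t''^2\le t^2+C.$$

Thus $t''=O(\sqrt L)$, and the smaller coefficient is $o(k)$. Consequently $t'=t+\log\{a^*/f_0(\zeta)\}+o(1)$. Because $t\to\infty$, the last display forces $f_0(\zeta)=a^*$. Together with (B.7) and the bound on the line zones, this proves (5).

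It remains to verify (B.9) when $\delta>0$. By symmetry, take $\zeta=0$. Let $g=\tilde f+b$ be the competitor of Section B.5, for which $\delta=o(1)$, and put $g_1=g-\delta kB_0$. Because $w_0\ge ck$, the polynomial $g_1$ has nonnegative coefficients, has integral $\tau$, and satisfies $g/2\le g_1\le g$.

For $\omega\ge11L/m$ we have $g-g_1\le n^{-10}$. For smaller $\omega$ we have $g\ge c\Lambda^{-4}$, by Lemma B.1 and the size of $w_0$. By (A.2),

$$W(g_1)\le W(g)+C\Lambda^4L/m=W(g)+o\{h(\lambda)\}.$$

Applying (B.1) to $g_1$ gives (B.9), and hence (B.11). With (B.7), this proves the first assertion of the theorem. ∎
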